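# Robust Regression on Irrelevant Features: One Pass Fits as Well as Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression with streaming features keeps $\mu$ of $p$ features and scores them by a trimmed least squares loss. Most features in a long stream are irrelevant. This paper asks how much of the loss they can remove, and whether seeing each of them only once limits this. Three things make the question difficult: 1) the trimmed loss is not convex; 2) the response is arbitrary, because it may be corrupted; and 3) the features need not be Gaussian. We show that, to first order, a single pass imposes no limit. For Gaussian features and every Lipschitz objective, a selector that never revises a decision matches exhaustive search up to an explicit error that is independent of the sample size. For i.i.d. entries of finite variance, we determine all empirical laws that sparse fits can produce and attain each of them in one pass. This yields exact formulas for the spurious trimmed loss and for the subset restricted strong convexity constant.

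## I. Introduction

Zhang, Lei, Zhao, Boedihardjo and Lu [1] study regression with corrupted responses when the features arrive over time. Their algorithm RoOFS retains $\mu$ features, substitutes new ones for old ones, and alternates this with the choice of an uncorrupted sample set $S$. Its guarantee concerns the training loss on $S$. The guarantee relies on a Subset Restricted Strong Convexity (SRSC) constant, which is assumed and not computed.

A small training loss is evidence of a good model only if irrelevant features could not have produced it. Here chance is exploited twice, in choosing the features and in choosing $S$. One might expect streaming to offer some protection, since exhaustive search compares $\binom p\mu$ supports while a streaming algorithm makes only $p$ decisions. We therefore ask:

*How well can irrelevant features fit a corrupted response, and how much of that fit can be found in one pass?*

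The answer is that one pass finds all of it, even without substitution. Write $\ell=\log(p/\mu)$. The contributions are as follows.

- *Equivalence for every Lipschitz objective.* Let the features be Gaussian and let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz. The best unit $\mu$-sparse combination attains the $e^{-\mu\ell}$-quantile of $F$ at a standard Gaussian vector, and so does a one-pass selector. The error is $O(\sqrt{\mu/\ell}\,\log\ell)$, against a natural scale of $\sqrt{\mu\ell}$. The only assumption on $n,p,\mu$ is that $p/\mu$ exceeds an absolute constant (Theorem 4).
- *All attainable laws for general features.* Let the entries be i.i.d. with finite variance, and let $\mu\ell/n\to R$. We identify the limit set of empirical laws of response and fit. Every point of it is reached in one pass, with $O(n)$ evaluations of univariate functions per feature (Theorem 8).
- *Exact constants for trimmed regression.* We compute the limiting trimmed loss of the best spurious fit and the limiting SRSC constant (Corollary 9).

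Section II reviews earlier work and Section III states the problem. Section IV describes the two selectors, which Section V analyzes. Section VI derives the results for trimmed regression, and Section VII concludes.

## II. Related Work

### A. Robust Regression and Spurious Fits

Least trimmed squares is due to Rousseeuw [2], and a sparse version appears in [3]. Bhatia et al. [4] analyze alternating trimming under strong convexity on all large sample subsets.

Fan, Shao and Zhou [5] find the limit law of the maximum spurious correlation for sub-Gaussian data when $\mu\log(pn)=o(n^{1/7})$. Fan and Zhou [6] treat likelihood and $L_1$ losses in a similar regime. These results are finer than ours where they apply, but there the spurious fit explains a vanishing share of the response. Extreme sparse eigenvalues of Gaussian matrices are computed in [7] for slowly growing $\mu$ and in [8] for fixed $\mu$. These concern the objectives $\pm\|z\|_2$, without trimming.

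Bickel, Kur and Nadler [9] show that all sufficiently sparse projections of Gaussian data look Gaussian. For dense projections with $p\asymp n$, Montanari and Zhou [10] construct attainable laws by stochastic control, while their formula for the full set is conjectural. Theorem 8 determines the full set for sparse projections at the scale where it becomes nontrivial.

### B. Online Feature Selection

Online substitution was introduced by Yang et al. [11]. The closest precedent for our results comes from source coding. Venkataramanan, Sarkar and Tatikonda [12] choose Gaussian columns one section at a time by residual correlation, and reach the Gaussian distortion-rate function for squared error. We go beyond this in allowing arbitrary objectives and, in Theorem 8, non-Gaussian features. Such an equivalence is not automatic: for large submatrices with equal weights, the sequential method of [13] falls short of the optimum by a constant factor.

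Several of our tools are borrowed. Steering a random walk by a heat-flow potential is Doob's transform, and its entropy identity is associated with Föllmer; see [14]. Online steering by conditional expectations appears in [15]. Compression methods steer diffusions by selecting among random noise samples [16], [17]. The increment bound in Lemma 2 is Schechtman's [18]. Our addition is to choose the coefficients so that every selected feature carries the same amount of information, and to prove that this exhausts what any search can achieve.

## III. Problem Formulation

As in [1], $X\in\mathbb R^{p\times n}$ has the features $x_1,\dots,x_p\in\mathbb R^n$ as its rows, and
$$f_S(\beta)=\|y_S-X_S^T\beta\|_2^2 .$$
The trimmed regression problem is
$$\min\{f_S(\beta):\ |S|=\tau,\ \|\beta\|_0\le\mu\}. \tag{1}$$
We fix $\tau$, whereas [1] also proposes a rule for estimating it.

The features are *irrelevant*: $X$ has i.i.d. entries, and $y$ is any vector independent of $X$. We condition on $y$ throughout. It may contain signal from other features, noise and unbounded corruptions. Table I lists the notation.

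**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\ell$ | $\log(p/\mu)$ |
| $\mathbb S_\mu$ | unit vectors in $\mathbb R^p$ with at most $\mu$ nonzero entries |
| $g$ | a standard Gaussian scalar or vector |
| $\xi,\xi_1,\xi_2,\dots$ | independent copies of an entry of $X$ |
| $\hat Q_v$ | $\frac1n\sum_i\delta_{(y_i,(X^Tv)_i)}$ |
| $d$ | bounded Lipschitz distance, with the metric $\lvert\arctan y-\arctan y'\rvert$ on responses |

**Definition 1 (Irrevocable Selector).** An irrevocable selector knows $y,p,\mu$ and the law of $\xi$. It reads the features in order and fixes the coefficient of each before reading the next. At most $\mu$ coefficients may be nonzero.

For Gaussian features and a 1-Lipschitz $F$, the benchmark is the quantile
$$q(L)=\inf\{a:\Pr(F(g)\le a)\ge e^{-L}\}.$$

For general features we use the following asymptotic setting.

**(A)** The law of $\xi$ is fixed, with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. As $n\to\infty$, we have $\mu\to\infty$, $\ell\to\infty$ and $\mu\ell/n\to R\in(0,\infty)$. The empirical law of $y$ converges weakly to a law $P$ on $[-\infty,\infty]$.

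Mass at infinity represents gross outliers. Note that (A) implies $\mu=o(n)$.

For a finitely supported $w$, let $\nu_w$ be the law of $\sum_jw_j\xi_j$. For $\|w\|_2\le1$, let $s_w=(1-\|w\|_2^2)^{1/2}$. Let $\Theta$ be the closure of $\{(\nu_w,s_w):\|w\|_2<1\}$. It is compact because second moments are bounded.

**Definition 2 (Attainable Laws).** $\mathcal K_R$ is the set of laws of $(Y,U+sG)$ such that, for some $(\nu,s)\in\Theta$,
$$(Y,U)\sim P\otimes\nu,\qquad \mathrm{KL}\big(\mathrm{Law}(Y,U,G)\,\big\|\,P\otimes\nu\otimes N(0,1)\big)\le R .$$

The variable $U$ represents a few large coefficients, and $sG$ represents the many small ones. Only the second part can be biased by selection. The set $\mathcal K_R$ is compact, by tightness and the joint lower semicontinuity of KL. For Gaussian $\xi$, data processing shows that it is simply
$$\{Q:\ Q_Y=P,\ \mathrm{KL}(Q\,\|\,P\otimes N(0,1))\le R\}.$$

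## IV. The Proposed Methodology

Both selectors regard the running fit as a random walk that must end in a rare set. Waiting through $p/\mu$ features makes an event of probability about $e^{-\ell}$ available. Each selected feature can therefore supply about $\ell$ nats of information, and its coefficient is chosen so that this amount is used.

### A. Gaussian Features and Arbitrary Objectives

Set
$$\lambda=\lceil\ell\rceil,\quad N=\mu\lambda^3,\quad J=\lambda^4,\quad K=\ell-10\log\lambda,\quad L=\mu K(1-2/\lambda).$$
For $t=0,\dots,N$, define the potential
$$V_t(z)=\log\mathbb E\exp\Big(-\sqrt N\,\big(F(z+\sqrt{1-t/N}\,g)-q(L)\big)_+\Big).$$

**Algorithm 1**

1. Set $t=0$, $z=0$, $\hat v=0$.
2. For $r=1,\dots,p$, while $t<N$, perform Lines 3 to 5.
3. Put $J_t=\min(J,N-t)$. For $1\le j\le J_t$, compute $\Gamma_j=V_{t+j}(z+\sqrt{j/N}\,x_r)-V_t(z)$.
4. Call $j$ *admissible* if $\Gamma_j\ge K$, or if $j=J_t$ and $\Gamma_j\ge-2$.
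5. If some $j$ is admissible, take the least one. Set $\hat v_r=\sqrt{j/N}$, $z\leftarrow z+\hat v_rx_r$, $t\leftarrow t+j$.
6. Return $\hat v$.

The clock satisfies $t/N=\|\hat v\|_2^2$. Line 4 accepts a feature if it raises the potential by $K$, or if it advances the clock as far as allowed at little cost. The potential is an $n$-dimensional integral, so we make no running-time claim for general $F$.

### B. General Features

A *smooth target* consists of three items:

- a vector $w\in\mathbb R^k$ with $\|w\|_2<1$;
- a finite partition of $[-\infty,\infty]\times\mathbb R$ into cells $c$, with masses $\pi_c$ and null boundaries under $P\otimes\nu_w$;
- for each cell, a probability density $\phi_c$ relative to $N(0,1)$ that is bounded above and away from zero and has two bounded derivatives.

We require $R':=\sum_c\pi_c\,\mathbb E[\phi_c(g)\log\phi_c(g)]<R$. The law of the target is that of $(Y,U+s_wG)$, where $(Y,U)\sim P\otimes\nu_w$ and, given $(Y,U)$ in cell $c$, $G$ has relative density $\phi_c$.

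Put $H_c(t,z)=\mathbb E\phi_c(z+\sqrt{1-t}\,g)$ and
$$\iota(t)=\frac12\sum_c\pi_c\,\mathbb E\,\frac{(\partial_zH_c)^2}{H_c}(t,\sqrt t\,g).$$
The function $\iota$ is continuous on $[0,1]$. Itô's formula for $H_c\log H_c$ along a Brownian motion gives $\int_0^1\iota=R'$.

Let $\kappa=(R-R')/2$ and $m=\mu-k$. Define $0=t_0<\dots<t_m=1$ by
$$\int_{t_{j-1}}^{t_j}(\iota(t)+\kappa)\,dt=\frac{R-\kappa}{m}. \tag{2}$$
Finally, set
$$a_j=\sqrt{t_j-t_{j-1}},\qquad h_{c,j}(z)=\mathbb E\phi_c\Big(z+\sum_{l>j}a_l\xi_l\Big),\qquad K'=\Big(1-\frac{\kappa}{2R}\Big)\ell .$$

**Algorithm 2**

1. Give the first $k$ features the coefficients $w$, and let $U=\sum_{r\le k}w_rx_r$.
2. Let $c(i)$ be the cell of $(y_i,U_i)$. Set $z=0$, $j=1$.
3. For each later feature $x$, while $j\le m$, perform Lines 4 and 5.
4. Compute $\Lambda_j(x)=\prod_{i=1}^n h_{c(i),j}(z_i+a_jx(i))\big/h_{c(i),j-1}(z_i)$, where $x(i)$ is the $i$th entry of $x$.
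5. With probability $\min(1,e^{-K'}\Lambda_j(x))$, give $x$ the coefficient $s_wa_j$ and set $z\leftarrow z+a_jx$, $j\leftarrow j+1$.
6. Return the coefficient vector $\hat v$, with all other entries zero.

Line 5 is rejection sampling, and equation (2) equalizes its cost across the $m$ steps. The functions $h_{c,j}$ are univariate and are fixed before any feature is read.

## V. Theoretical Analysis

### A. Gaussian Features

In this subsection the entries of $X$ are $N(0,1)$, $F$ is 1-Lipschitz, and $\ell$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants. Three lemmas precede the theorem.

**Lemma 1.** *If $L_1\le L_2$ and $L_1$ is large enough, then $0\le q(L_1)-q(L_2)\le(L_2-L_1)/\sqrt{L_1}$.*

*Proof.* Define $\sigma(x)$ by $\Phi(-\sigma(x))=e^{-x}$, where $\Phi$ is the normal distribution function. The set $\{F\le q(L_2)\}$ has Gaussian measure at least $\Phi(-\sigma(L_2))$. By Gaussian isoperimetry, its neighborhood of radius $\sigma(L_2)-\sigma(L_1)$ has measure at least $e^{-L_1}$. Hence $q(L_1)\le q(L_2)+\sigma(L_2)-\sigma(L_1)$. Mills' inequality gives $\sigma'(x)\le1/\sigma(x)$, and $\sigma(x)\ge\sqrt x$ for large $x$. ∎

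**Lemma 2.** *With probability at least $1-(3e/\ell^2)^\mu-4e^{-\mu\ell}$,*
$$\min_{v\in\mathbb S_\mu}F(X^Tv)\ge q\big(\mu(\ell+3\log\ell)\big)-C\sqrt{\mu/\ell}.$$

*Proof.* For unit vectors $v,v'$, the vectors $A=X^T(v+v')/2$ and $B=X^T(v-v')/2$ are independent. Write $B=\|v-v'\|_2\,g/2$. Given $A$, the difference $F(A+B)-F(A-B)$ is an odd, $\|v-v'\|_2$-Lipschitz function of $g$. Gaussian concentration gives
$$\Pr\big(|F(X^Tv)-F(X^Tv')|>u\|v-v'\|_2\big)\le2e^{-u^2/2}. \tag{3}$$

Let $\eta_i=2^{-i}/\ell$ for $i\ge0$. Take $\eta_i$-nets $\mathcal N_i\subset\mathbb S_\mu$ with $|\mathcal N_i|\le(3e^{\ell+1}/\eta_i)^\mu$. By a union bound, the probability that $F(X^Tv)<q(\mu(\ell+3\log\ell))$ for some $v\in\mathcal N_0$ is at most $(3e/\ell^2)^\mu$.

There are at most $e^{3\mu(\ell+i)}$ pairs in $\mathcal N_i\times\mathcal N_{i+1}$. Apply (3) to each with $u_i^2=8\mu(\ell+i)$. The total failure probability over all $i$ is at most $4e^{-\mu\ell}$. Every $v\in\mathbb S_\mu$ is the limit of a chain of net points whose $i$th link has length at most $2\eta_i$. Along this chain $F$ changes by at most $\sum_i2\eta_iu_i\le C\sqrt{\mu/\ell}$. ∎

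**Lemma 3.** *In every state $(t,z)$ with $t<N$, Algorithm 1 accepts the next feature with probability at least $e^{-K}/(10J^2)$.*

*Proof.* Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. For $0\le j\le J_t$, put
$$M_j=\exp\Big(V_{t+j}\big(z+N^{-1/2}(g_1+\dots+g_j)\big)-V_t(z)\Big).$$
By the definition of $V$, this is a martingale with $M_0=1$. For each fixed $j$, $\log M_j$ has the same law as $\Gamma_j$.

Each $V_t$ is $\sqrt N$-Lipschitz, so $\log M_j$ is a 1-Lipschitz function of $g_j$. Any 1-Lipschitz function $W$ of a standard Gaussian vector satisfies $\mathbb Ee^{2W}\le e^{2\mathbb EW+2}\le e^2(\mathbb Ee^W)^2$. Therefore
$$\mathbb E[M_j^2\mid g_1,\dots,g_{j-1}]\le e^2M_{j-1}^2 .$$

Let $T$ be the first $j$ with $M_j\ge e^K$, or $J_t$ if there is none. On $\{T\ge j\}$ we have $M_{j-1}<e^K$, so
$$\mathbb EM_T^2\le\sum_{j=1}^{J_t}\mathbb E[M_j^2;T\ge j]\le e^2\sum_{j=1}^{J_t}\mathbb E[M_{j-1}^2;T\ge j]\le e^{2+K}J .$$
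Since $\mathbb EM_T=1$, the Cauchy–Schwarz inequality gives
$$\Pr(M_T\ge e^{-2})\ge\frac{(1-e^{-2})^2}{e^{2+K}J}\ge\frac{e^{-K}}{10J}.$$

On this event, either $M_j\ge e^K$ for some $j<J_t$, or $M_{J_t}\ge e^{-2}$. One of these $J_t\le J$ events thus has probability at least $e^{-K}/(10J^2)$. That probability equals the probability that the corresponding $j$ is admissible. ∎

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for all $n,\mu\ge1$, all $p$ with $\ell\ge C$, and every 1-Lipschitz $F$. With probability at least $1-\ell^{-\mu}$, Algorithm 1 returns $\hat v\in\mathbb S_\mu$, and*
$$q(\mu\ell)-\Delta\ \le\ \min_{v\in\mathbb S_\mu}F(X^Tv)\ \le\ F(X^T\hat v)\ \le\ q(\mu\ell)+\Delta,\qquad \Delta=C\sqrt{\mu/\ell}\,\log\ell .$$

*Proof.* We first bound the number of selections. The definition of $V$ gives $V_t\le0$ and $V_0(0)\ge-L$. Consider any run up to a time at which $t<N$ still holds. Suppose that $A$ of its selections raised the potential by at least $K$, and that $B$ did not.

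Each of the latter advanced the clock by exactly $J$, so $B<N/J=\mu/\lambda$. Each lowered the potential by at most 2, so $0\ge-L+AK-2B$. As $K\ge2$,
$$A+B\le L/K+B(1+2/K)<\mu(1-2/\lambda)+2\mu/\lambda=\mu .$$
The clock therefore reaches $N$ no later than the $\mu$th selection.

By Lemma 3, each feature read before that time is accepted with conditional probability at least $\lambda^2\mu/(10p)$. By comparison with a binomial variable, the stream ends before the clock reaches $N$ with probability at most $e^{-\lambda^2\mu/80}\le e^{-\mu\ell}$.

When the clock reaches $N$, we have $\|\hat v\|_2=1$ and $z=X^T\hat v$. Moreover,
$$-\sqrt N\,(F(z)-q(L))_+=V_N(z)\ge-L-2(\mu/\lambda+1)\ge-\mu\lambda .$$
Thus $F(X^T\hat v)\le q(L)+\sqrt{\mu/\lambda}$.

Both $L$ and $\mu(\ell+3\log\ell)$ are within $C\mu\log\ell$ of $\mu\ell$. Lemmas 1 and 2 now give the inequalities. The total failure probability is at most $(3e/\ell^2)^\mu+5e^{-\mu\ell}\le\ell^{-\mu}$. ∎

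The order of $\Delta$ in the quantile formula cannot be improved. Take $F(z)=z_1$ and let $\mu,\ell\to\infty$. The minimum is determined by the $\mu$ largest of $p$ chi-squared variables and equals $-\sqrt{\mu(2\ell-\log\ell+O_P(1))}$. In contrast, $q(\mu\ell)=-\sqrt{2\mu\ell-\log(\mu\ell)+O(1)}$.

### B. General Features

We now assume (A). Constants may depend on $R$, the law of $\xi$ and the target.

**Lemma 5.** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $\rho_n$ on a fixed Euclidean space, where $\rho_n\to\rho$. Let $r\ge0$. Let $\mathcal C$ be a closed set of laws containing no $T$ with $T_Y=P$ and $\mathrm{KL}(T\|P\otimes\rho)\le r$. Then*
$$\limsup_n\frac1n\log\Pr\Big(\frac1n\sum_i\delta_{(y_i,Z_i)}\in\mathcal C\Big)<-r .$$

*Proof.* This is the upper bound in Sanov's theorem. For bounded continuous $\psi$,
$$\frac1n\log\mathbb E\,e^{\sum_i\psi(y_i,Z_i)}\longrightarrow\int\log\Big(\int e^{\psi(y,z)}\rho(dz)\Big)P(dy).$$
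Tightness of $(\rho_n)$ gives exponential tightness of the empirical laws, as in [19, Lemma 6.2.6]. The upper bound for closed sets therefore holds, with rate equal to the Legendre transform of this limit [19, Theorem 4.5.3 and Lemma 1.2.18].

Testing with functions of $y$ alone shows that the transform is infinite unless $T_Y=P$. By Jensen's inequality and the Donsker–Varadhan formula, it is at least $\mathrm{KL}(T\|P\otimes\rho)$. The level sets of KL are compact, so the infimum over $\mathcal C$ exceeds $r$. ∎

**Lemma 6.** *For each $\delta>0$ there is $\eta>0$ such that, with probability tending to one,*
$$\frac1n\sum_i\min(1,|(X^Tv)_i|)\le\delta\quad\text{whenever }\|v\|_0\le\mu,\ \|v\|_2\le\eta .$$

*Proof.* Fix a support of size $\mu$, and let $W$ be the supremum of the sum over vectors on that support. Symmetrization and contraction give $\mathbb EW\le n\eta+4\eta\sqrt{n\mu}\le5\eta n$.

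As a supremum of sums of independent $[0,1]$-valued terms, $W$ is self-bounding. Hence $\log\mathbb Ee^{uW}\le(e^u-1)\mathbb EW$ [20, Theorem 6.12]. For $5\eta<\delta$ this yields $\Pr(W\ge\delta n)\le(5e\eta/\delta)^{\delta n}$. For small $\eta$ the bound is below $e^{-(R+1)n}$, while there are only $e^{(R+o(1))n}$ supports. ∎

**Lemma 7.** *Every $Q\in\mathcal K_R$ is a weak limit of laws of smooth targets.*

*Proof.* Let $Q$ arise from $(\nu,s)$ and from a density $\phi(y,u,\cdot)$ of $G$ given $(Y,U)$, relative to $N(0,1)$. Choose $w^{(j)}$ with $(\nu_{w^{(j)}},s_{w^{(j)}})\to(\nu,s)$. We modify $\phi$ in three steps.

1. Average it over the cells of a fine finite product grid in all three variables. Choose cut points that avoid the atoms of $P$, $\nu$ and all $\nu_{w^{(j)}}$. On null cells use the value 1.
2. Apply the Ornstein–Uhlenbeck semigroup in the last variable for a short time.
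3. Mix the result with the constant 1, with small weight.

Each step preserves the normalization given $(y,u)$ and does not increase KL. The last step makes KL strictly less than $R$. Each step can be made arbitrarily small in $L^1$, the first by martingale convergence.

We obtain finitely many densities $\phi_c$ with the required regularity. The cells have null boundaries, so replacing $(\nu,s)$ by $(\nu_{w^{(j)}},s_{w^{(j)}})$ changes both the law and its KL by $o(1)$ as $j\to\infty$. ∎

**Theorem 8.** *Assume (A).*

*(i) We have $\sup_{v\in\mathbb S_\mu}d(\hat Q_v,\mathcal K_R)\to0$ in probability.*

*(ii) For every $Q\in\mathcal K_R$ and $\delta>0$ there is a smooth target such that, with probability tending to one, Algorithm 2 returns $\hat v\in\mathbb S_\mu$ with $d(\hat Q_{\hat v},Q)\le\delta$.*

*Proof of (i).* Let $k_n=\lfloor\sqrt\mu\rfloor$. Then $k_n\log p=k_n(\ell+\log\mu)=o(n)$. Split $v=w+w'$, where $w$ holds the $k_n$ largest coordinates in magnitude, so that $\|w'\|_\infty\le k_n^{-1/2}$. Let $\hat T_v$ be the empirical law of the triples $(y_i,(X^Tw)_i,(X^Tw')_i)$.

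Let $\mathcal A$ be the compact set of triples $(T,\nu,s)$ with $(\nu,s)\in\Theta$, $T_Y=P$ and
$$\mathrm{KL}\big(T\,\|\,P\otimes\nu\otimes N(0,s^2)\big)\le R .$$
Fix $\delta>0$. We claim that, with probability tending to one, every $v\in\mathbb S_\mu$ satisfies:

- (a) $(\hat T_v,\nu_w,\|w'\|_2)$ is within $\delta$ of $\mathcal A$;
- (b) the law of the first two coordinates under $\hat T_v$ is within $\delta$ of $P\otimes\nu_w$.

By Lemma 6 and the inequality $d(\nu_w,\nu_{\tilde w})\le\|w-\tilde w\|_2$, it suffices to prove these on $\eta$-nets, for a small fixed $\eta$ and with $\delta$ halved. We take a separate net for each support and each split of it.

For (a), the net of pairs $(w,w')$ has at most $\binom p\mu(6/\eta)^\mu=e^{(R+o(1))n}$ points. For each $n$, pick the net point most likely to violate (a). Pass to a subsequence on which the upper exponential rate of this probability is attained and $(\nu_w,\|w'\|_2)\to(\nu,s)\in\Theta$. The supports of $w$ and $w'$ are disjoint, so Lindeberg's theorem gives
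$$\mathrm{Law}\big((X^Tw)_i,(X^Tw')_i\big)=\nu_w\otimes\nu_{w'}\to\nu\otimes N(0,s^2).$$
Lemma 5 with $r=R$ shows that the rate is strictly below $-R$. A union bound proves (a).

For (b), the net of vectors $w$ has at most $(3p/\eta)^{k_n}=e^{o(n)}$ points. The same argument applies with $r=0$.

By compactness of $\mathcal A$, any sequence satisfying (a) and (b) with $\delta\to0$ has a subsequence converging to some $(T,\nu,s)\in\mathcal A$ whose first two coordinates have law $P\otimes\nu$. Adding the last two coordinates of $T$ gives a law in $\mathcal K_R$, and doing the same to $\hat T_v$ gives $\hat Q_v$. This proves (i).

*Proof of (ii).* By Lemma 7, it suffices to show that $\hat Q_{\hat v}$ converges in probability to the law of a given smooth target. The empirical law of $(y_i,U_i)$ converges in probability to $P\otimes\nu_w$, so the cell frequencies converge to $\pi_c$. We condition on $U$. For now, let the stream be infinite.

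From (2) and the uniform continuity of $\iota$, we have, uniformly in $j$,
$$a_j^2=O(1/m),\qquad na_j^2\,(\iota(t_j)+\kappa)=(1-\kappa/R+o(1))\,\ell . \tag{4}$$

*Step 1: one entry.* Suppress the cell index, and put $a=a_j$ and $\varrho=h_j(z+a\xi)/h_{j-1}(z)$. Then $\mathbb E\varrho=1$, and $\varrho$ is bounded above and away from zero. Since $h_{j-1}=h_j+O(a^2)$, Taylor's theorem gives
$$\varrho-1=a\xi\,\frac{h_j'(z)}{h_j(z)}+O\big(a^2+\min(a^2\xi^2,a|\xi|)\big).$$
By dominated convergence, the second moment of the remainder is $o(a^2)$, and so is $\mathbb E|\varrho-1|^3$. Hence, uniformly in $z$ and $j$,
$$\mathbb E[\varrho\log\varrho]=a^2\Big(\tfrac12\big(h_j'/h_j\big)^2(z)+o(1)\Big),\qquad \mathbb E[\varrho\log^2\varrho]=O(a^2). \tag{5}$$

*Step 2: an ideal process.* Let $\mathbb Q$ be the law under which the $j$th selected feature, given the earlier ones, has density $\Lambda_j$ relative to a fresh feature. Write $z^{(j)}$ for the running sum after $j$ steps. The joint density telescopes to
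$$\prod_i\phi_{c(i)}(z_i^{(m)})\big/h_{c(i),0}(0).$$
Thus the $n$ samples are independent under $\mathbb Q$. Also, $z_i^{(j)}$ has density $h_{c(i),j}/h_{c(i),0}(0)$ relative to the law of $\sum_{l\le j}a_l\xi_l$.

Because $\max_ja_j\to0$, Lindeberg's theorem applies uniformly to all the partial sums. In particular, $h_{c,j}$ and $h_{c,j}'$ are uniformly within $o(1)$ of $H_c(t_j,\cdot)$ and $\partial_zH_c(t_j,\cdot)$. It follows that
$$I_j=\frac1{2n}\sum_i\big(h_{c(i),j}'/h_{c(i),j}\big)^2\big(z_i^{(j-1)}\big)$$
has $\mathbb Q$-mean $\iota(t_j)+o(1)$, uniformly in $j$. Call the state before step $j$ *good* if $I_j\le\iota(t_j)+\kappa$. By Hoeffding's inequality, each state is bad with $\mathbb Q$-probability $e^{-\Omega(n)}$.

Likewise, for bounded Lipschitz $\psi$, the average $\frac1n\sum_i\psi(y_i,U_i+s_wz_i^{(m)})$ has $\mathbb Q$-mean converging to the integral of $\psi$ under the target law. A deviation of any fixed size has $\mathbb Q$-probability $e^{-\Omega(n)}$.

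*Step 3: the actual process.* Fix a good state. Under the ideal transition, $\log\Lambda_j$ is a sum of independent terms. By (4) and (5), its mean is at most $(1-\kappa/R+o(1))\ell$ and its variance is $O(\ell)$. By Chebyshev's inequality, it is at most $K'$ with probability at least $1/2$. For a fresh feature $x$, therefore,
$$Z:=\mathbb E\min(\Lambda_j(x),e^{K'})\ge\mathbb E[\Lambda_j(x);\Lambda_j(x)\le e^{K'}]\ge\tfrac12 .$$
Line 5 accepts with probability $Ze^{-K'}\ge e^{-K'}/2$. The accepted feature has density $\min(\Lambda_j,e^{K'})/Z\le2\Lambda_j$.

Consequently, up to the first bad state, the actual law of the selected features is at most $2^m\mathbb Q$. Since $m=o(n)$, the events of $\mathbb Q$-probability $e^{-\Omega(n)}$ in Step 2 remain negligible, even after a union bound over $j$. With probability tending to one, all states are good and each test average is close to its target. This gives the required convergence.

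Finally, the expected number of features read in good states is at most $2me^{K'}\le2p\,e^{-\kappa\ell/(2R)}=o(p)$. By Markov's inequality, the finite stream suffices with probability tending to one. The output has at most $k+m=\mu$ nonzero entries, and its squared norm is $\|w\|_2^2+s_w^2=1$. ∎

## VI. Results for Trimmed Regression

We report no experiments. This section evaluates the theorems on the quantities studied in [1].

### A. Finite Samples

Fix a coefficient norm $b>0$. Let $X_*$ be any matrix of features already retained, such as the true ones, with $(X_*,y)$ independent of the incoming stream. The function
$$F(z)=b^{-1}\inf_{|S|=\tau,\ \alpha}\big\|(y-X_*^T\alpha-bz)_S\big\|_2$$
is an infimum of 1-Lipschitz functions, so Theorem 4 applies to Gaussian streams. Compare one pass with exhaustive search over supports, coefficient vectors of norm $b$, and sample sets. Their values of $\sqrt{f_S/n}$ differ by
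$$O\big(b\sqrt{\mu/(n\ell)}\,\log\ell\big).$$
This bound does not depend on $\tau$ or on the number and size of the corruptions.

### B. Exact Limits

For $0<\gamma<1$ and $b\ge0$, define
$$D(b)=\inf_{(\nu,s)\in\Theta}\ \sup_{\theta,\zeta>0}\Big\{-\frac{R+\mathbb E_{Y,U}\log\mathbb E_g\,e^{-\theta\min\{(Y-bU-bsg)^2,\ \zeta\}}}{\theta}-(1-\gamma)\zeta\Big\},$$
where $(Y,U)\sim P\otimes\nu$. For Gaussian features the infimum is attained at $U=0$, $s=1$.

**Corollary 9.** *Assume (A), $\tau=\lceil\gamma n\rceil$ and $P(|Y|=\infty)<1-\gamma$. The following limits hold in probability.*

1. *The value of (1) under the constraint $\|\beta\|_2=b$, divided by $n$, tends to $D(b)$. For every $\delta>0$, an irrevocable selector achieves at most $D(b)+\delta$ with probability tending to one.*
2. *For Gaussian features and $\gamma>1/2$, the same holds without the norm constraint, with limit $\inf_{b\ge0}D(b)$.*
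3. *Let $\varphi_\mu$ be the largest constant such that*
$$f_S(\beta_1)-f_S(\beta_2)\ge\nabla f_S(\beta_2)^T(\beta_1-\beta_2)+\tfrac{\varphi_\mu}2\|\beta_1-\beta_2\|_2^2$$
*for all $\mu$-sparse $\beta_1,\beta_2$ and all $|S|\ge\gamma n$. Then $\varphi_\mu/(2n)$ tends to $D(1)$, evaluated with $Y=0$ and with $2R$ in place of $R$.*

*Proof.* For a law $Q$ of $(Y,Z)$, the contribution of the smallest $\gamma$-fraction of squared residuals to their mean is
$$\mathcal T_b(Q)=\sup_{\zeta\ge0}\big\{\mathbb E_Q\min\{(Y-bZ)^2,\zeta\}-(1-\gamma)\zeta\big\}.$$
Since $P(|Y|=\infty)<1-\gamma$, the supremum can be restricted to a bounded interval near any $(b,Q)$ with $Q\in\mathcal K_R$. So $\mathcal T_b(Q)$ is jointly continuous there, and the rounding of $\gamma n$ is negligible. By Theorem 8, the optimum converges to $\min_{\mathcal K_R}\mathcal T_b$, uniformly for bounded $b$, and Algorithm 2 approaches this value.

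To evaluate the minimum, fix $(\nu,s)$. The admissible laws of $(Y,U,G)$ form a compact convex set. The expression in braces is affine and continuous in the law, and concave in $\zeta$. Sion's minimax theorem exchanges the minimum and the supremum. For fixed $\zeta$, dualize the KL constraint with multiplier $1/\theta$. There is no duality gap, because $R>0$. The Gibbs variational formula, applied conditionally on $(Y,U)$, gives $D(b)$. This proves part 1.

For part 3, the left side minus the gradient term equals $\|X_S^T(\beta_1-\beta_2)\|_2^2$. The differences $\beta_1-\beta_2$ are exactly the $2\mu$-sparse vectors. Apply part 1 with $y=0$ and sparsity $2\mu$.

For part 2, it remains to bound the norm of a minimizer. Choose $M$ so that at least half of the $|y_i|$ are at most $M$ for large $n$. Every set $S$ of size $\tau$ contains at least $(\gamma-1/2)n$ such samples. Apply part 1 with $y=0$ and a retained fraction in $(0,\gamma-1/2)$. Its limit is positive, because $\mathcal K_R$ is compact and, for Gaussian features, its second marginals have no atoms. So there is $c_0>0$ such that, with probability tending to one,
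$$\sqrt{f_S(\beta)/n}\ge c_0\|\beta\|_2-M$$
for all feasible $S$ and $\beta$. The normalized loss of $\beta=0$ is bounded, so the minimizers are bounded. ∎

The variable $U$ cannot be dropped for non-Gaussian features. Consider standardized Bernoulli($\pi$) indicators, a simple model of the "Likes" that motivate [1]. The difference of two features vanishes on a fraction $\pi^2+(1-\pi)^2$ of the samples. If this exceeds $\gamma$, the SRSC constant is zero with probability tending to one. For Gaussian features it is of order $n$ at every finite $R$.

## VII. Conclusion

On a stream of irrelevant features, one irrevocable pass fits as well as exhaustive search, to first order as $p/\mu\to\infty$. This holds for all Lipschitz objectives with Gaussian features. Under (A), it holds for all weakly continuous functionals of the empirical law with finite-variance features. Reading features online therefore does not, by itself, protect against spurious robust fits, and Corollary 9 gives the level that a trimmed loss must beat to rule them out.

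We have not shown that the particular substitution rule of RoOFS reaches this level, and we have not analyzed its adaptive choice of $\tau$. The one-pass results also require the response to be independent of the incoming features. The SRSC formula is uniform over sample sets, so it remains valid when the corruptions depend on $X$.
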